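\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\score}{\mathsf{s}}
\newcommand{\scap}{\score_{\mathsf{cap}}}
\newcommand{\wt}{\widetilde{w}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\err}{\mathsf{e}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The Price of Removing Memorization from\\ Generative Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

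\begin{document}
\maketitle

\begin{abstract}
A diffusion model driven by the exact empirical score reproduces its training data. We determine how to regularize this score so that a generated sample is almost independent of the training set, and what this costs. Memorization is measured by the mutual information between the sample and the whole training set. We first show that shrinking the score, as scalar Tikhonov regularization and empirical Bayes regularization do, fails in high dimension $d$. For Gaussian data, an accurate stochastic sampler of this kind leaks order $d$ nats unless the number $N$ of data points is exponential in $d$. We then cap the weight of each data point at $1/k$. Up to logarithmic factors, and for every distribution on the unit ball, the resulting sampler: (i) leaks at most $d/k$ nats; (ii) is differentially private with $\varepsilon=\sqrt d/k$; and (iii) is as accurate, in Wasserstein distance, as a memorizing model trained on $N/k$ points. No smoothness or manifold structure is assumed. Lower bounds, valid for every generative algorithm, show that $d/k$ and $\sqrt d/k$ are optimal up to logarithmic factors.
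\end{abstract}

\section{Introduction}

\subsection{Context}

A generative model receives independent samples $x^1,\dots,x^N$ from an unknown distribution $p_0$ on $\R^d$ and is asked for another. Its output should be distributed approximately as $p_0$, and it should not be taken from the training set. Score-based diffusion models~\cite{song} can violate the second requirement, to the extent that training images can be extracted from them~\cite{carlini}.

Baptista, Dasgupta, Kovachki, Oberai and Stuart~\cite{baptista} identified a mechanism for this. The minimizer of the empirical score matching loss points towards a weighted average of the data. As the noise vanishes the weights collapse onto one data point, which then attracts the trajectory. They showed in two-dimensional experiments that Tikhonov regularization, and an empirical Bayes regularization, stop the trajectory short of that point. They asked for regularizers which mitigate memorization and for which the generated samples are provably consistent.

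Stopping short of a training point does not conceal it. In high dimension, a training point plus noise of comparable size is far from the data and yet identifies its source. We therefore impose a stronger requirement: the generated sample should be almost statistically independent of the entire training set. Then no test can tell the true training set from a fresh one by inspecting the sample. Our aim is to decide whether this is compatible with accuracy for arbitrary $p_0$, and how much additional data it takes.

\subsection{Contributions and Overview}

The paper has three main results. The notation $\widetilde O$ hides logarithmic factors.
\begin{enumerate}
\item[(i)] Multiplying the empirical score by a factor in $[0,1]$, chosen in any way, does not remove memorization from the reverse SDE in high dimension (Theorem~\ref{thm:shrink}). This covers scalar Tikhonov regularization with any schedule, empirical Bayes regularization at any level, and early stopping of the sampler.
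\item[(ii)] Capping the weights in the empirical Bayes score at $1/k$ does remove it (Theorem~\ref{thm:main}). A sample carries $\widetilde O(d/k)$ nats about the training set, whatever the size of that set. Its error is, up to logarithmic factors, the distance from a data point to its $2k$-th nearest neighbor.
\item[(iii)] No algorithm achieves a better trade-off (Theorem~\ref{thm:lower}). Up to logarithmic factors, hiding the whole training set costs a factor $d$ in sample size, and hiding each point individually costs a factor $\sqrt d$.
\end{enumerate}

After the literature review, Section~\ref{sec:background} describes the sampler and the measures of memorization. Section~\ref{sec:reg} contains contribution (i) and defines the capped score. Sections~\ref{sec:theory} and~\ref{sec:lower} contain contributions (ii) and (iii). Section~\ref{sec:cond} treats conditional generation and Section~\ref{sec:discussion} lists open questions. The lemmas, and Theorems~\ref{thm:shrink} and~\ref{thm:lower}, are proved in the appendices.

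\subsection{Literature Review}

Memorization by the empirical score is analyzed in~\cite{baptista,biroli,pidstrigach,wan}. Closed-form modifications of this score include the empirical Bayes estimator of~\cite{wibisono}, the smoothed score of~\cite{scarvelis}, and the tempered weights of~\cite{zhou}. Lyu, Nguyen, Qian and Tong~\cite{lyu} follow early stopping by one denoising step. For $C^2$ densities on a $q$-dimensional manifold they obtain the Wasserstein rate $N^{-2/(q+4)}$, which is faster than ours in that setting when $q>4$. These results do not bound the information that a sample carries about the training set.

Mutual information is used to quantify memorization in~\cite{attias,brown}, and for diffusion models in~\cite{pai}. The cost of novelty and privacy in sampling is also the subject of the recent preprint~\cite{copying}. Differentially private~\cite{dwork} sampling was introduced in~\cite{raskhodnikova}. The construction closest to ours is that of Cheng, Kim and Park~\cite{cheng}, who clip the contributions to the empirical denoiser and let the noise of the reverse SDE act as the privacy mechanism. Our privacy bound rests on the same idea. What is new here is a regularizer for which the information bound and the accuracy can be proved together, for all data, with the optimal power of $d$. Private score estimation is studied in~\cite{gao}, and private synthetic data with Wasserstein guarantees in~\cite{boedihardjo,feldman,he,zare}. The latter works release an entire measure, whereas our bounds grow with the number of samples released. On the other hand, $\varepsilon$-differential privacy gives in general only an information bound of order $N\varepsilon^2$, and ours grows only logarithmically with $N$.

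The proofs borrow from several areas. Capped weights are familiar in importance sampling~\cite{ionides} and online learning~\cite{warmuth}. The passage from leave-one-out stability to mutual information is in~\cite{raginsky}. Our coordinates are those of stochastic localization~\cite{elalaoui}. Lemma~\ref{lem:domination} is a case of Fernholz's theory of functionally generated portfolios~\cite{fernholz}, and the Lyapunov function in Lemma~\ref{lem:confine} is the one used for fictitious play in games with identical interests~\cite{monderer}. The lower bounds apply the fingerprinting, or score attack, method~\cite{bun,cai}.

\section{Score-Based Generative Modeling}\label{sec:background}

Subsection~\ref{ssec:reverse} introduces the sampler and Subsection~\ref{ssec:measures} the criteria by which it is judged. Throughout, $C$ denotes a universal constant whose value may change between occurrences.

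\subsection{Reverse Process}\label{ssec:reverse}

Let $S=(x^1,\dots,x^N)$ be the data set and $p_0^N$ its empirical measure. We use the variance exploding process with noise variance $t$; other schedules differ by a change of time. Given an approximate score $\score$ and times $0<t_*<T$, the sampler integrates
\begin{equation}\label{eq:sde}
\frac{\dd x}{\dd t}=-\score(x,t)+\frac{\dd B}{\dd t},\qquad x(T)\sim\mathcal N(0,TI_d),
\end{equation}
backwards in time and returns $Y=x(t_*)$. The empirical score matching loss is minimized by~\cite[Theorem 3.2]{baptista}
\begin{equation}\label{eq:empirical}
\score^N(x,t)=-\frac1t\sum_{n=1}^N(x-x^n)w_n,\qquad w_n=\frac{\wt_n}{\sum_j\wt_j},\qquad \wt_n=\exp\Bigl(-\frac{|x-x^n|^2}{2t}\Bigr).
\end{equation}

The analysis is simplest in the inverse time $s=1/t$, which ranges over $[s_-,s_+]:=[1/T,1/t_*]$. Write $x_s$ for the position at inverse time $s$ and put $\theta_s=sx_s$. Then \eqref{eq:sde} becomes
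\begin{equation}\label{eq:theta}
\dd\theta_s=\bigl(x_s+s^{-1}\score(x_s,1/s)\bigr)\dd s+\dd B_s,\qquad \theta_{s_-}=B_{s_-},
\end{equation}
where $B$ now denotes a standard Brownian motion started at $s=0$. We also define
\begin{equation}\label{eq:L}
L_n(s)=\exp\bigl(\la\theta_s,x^n\ra-\tfrac s2|x^n|^2\bigr).
\end{equation}
This equals $\wt_n$ up to a factor that does not depend on $n$.

\subsection{Measures of Memorization}\label{ssec:measures}

When the data are i.i.d.\ from $p_0$, we measure memorization by the mutual information $I(S;Y)$. If $S'$ is an independent copy of $S$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\bigl|\Pp\bigl((S,Y)\in E\bigr)-\Pp\bigl((S',Y)\in E\bigr)\bigr|\le\sqrt{I(S;Y)/2}\qquad\text{for every event }E.
\end{equation}
Thus any memorization test fires about as often against the training set as against a holdout set. For example, the diagnostic used in~\cite{baptista} is the probability that $Y$ lies within distance $u$ of a training point. By \eqref{eq:pinsker} it is at most $N\sup_yp_0(\{x:|x-y|\le u\})+\sqrt{I(S;Y)/2}$.

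We also use a worst-case notion. An algorithm is \emph{$(\varepsilon,\delta)$-differentially private} if its output laws $P,P'$, on any two data sets differing in one entry, satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$.

Accuracy is measured in the Wasserstein distance $W_2$. Our benchmark is the error of a model that memorizes $n$ i.i.d.\ points,
\[
\err(n):=\bigl(\E\,W_2^2(p_0^n,p_0)\bigr)^{1/2}.
\]

\section{Regularized Approximation of the Score}\label{sec:reg}

Subsection~\ref{ssec:shrink} shows that changing the length of the empirical score is not enough. Subsection~\ref{ssec:cap} introduces a regularizer that changes its direction.

\subsection{Regularization by Shrinkage}\label{ssec:shrink}

\begin{definition}
A \emph{shrinkage sampler} is a solution of \eqref{eq:theta} with $\score=\alpha\,\score^N$, where $\alpha$ is any progressively measurable process with values in $[0,1]$. It may depend on the data and on the past of the trajectory.
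\end{definition}

\begin{example}
Tikhonov regularization with scalar weight $\Gamma(t)\ge0$ gives $\alpha=(1+\Gamma(t))^{-1}$~\cite[Section 5.1]{baptista}. Empirical Bayes regularization with level $c$, possibly depending on $t$, gives $\alpha=\min(1,\sum_j\wt_j/c)$~\cite[Section 5.2]{baptista}. Early stopping is the choice of $t_*$.
\end{example}

A sample from $\mathcal N(0,a^2I_d)$ has norm close to $r=a\sqrt d$. The next theorem asks only that the generated sample have norm at most $Kr$, and concludes that it points towards a training point.

\begin{theorem}\label{thm:shrink}
There is a universal constant $C$ such that the following holds. Let $p_0=\mathcal N(0,a^2I_d)$, $r=a\sqrt d$, $T\ge r^2$ and $K\ge1$, and suppose that
\begin{equation}\label{eq:highdim}
d\ge CK^2\log\bigl(N+1+\log(T/t_*)\bigr).
\end{equation}
If the output of a shrinkage sampler satisfies $\Pp(|Y|\le Kr)\ge\frac12$, then
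\[
\Pp\Bigl(|Y|\le Kr\ \text{ and }\ \max_n\la Y,x^n\ra\ge r^2/8\Bigr)\ge\frac14,\qquad I(S;Y)\ge\frac{d}{CK^2}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:shrink}, shows that a soft version of $\max_n(\la x,x^n\ra-|x^n|^2/2)$ is a submartingale after multiplication by an integrating factor. Since the same factor governs the removal of noise, the sampler cannot denoise without leaning towards one data point. Condition~\eqref{eq:highdim} fails in two dimensions, so there is no conflict with the experiments in~\cite{baptista}.

\subsection{Regularization by Capping}\label{ssec:cap}

Fix an integer $k\ge1$. For $N>k$ and $L\in(0,\infty)^N$, let $Z(L)>0$ be the solution of
\begin{equation}\label{eq:Z}
\sum_{n=1}^N v_n(L)=1,\qquad v_n(L):=\min\Bigl\{\frac{L_n}{Z(L)},\frac1k\Bigr\}.
\end{equation}
The solution exists and is unique, because $\sum_n\min\{L_n/z,1/k\}$ falls continuously from $N/k$ to $0$ as $z$ increases, and does so strictly once it is below $N/k$. For a data set with at most $k$ points we put $Z=0$. We call the index $n$ \emph{uncapped} if $kL_n\le Z(L)$.

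\begin{definition}
For $c\in(0,1]$, the \emph{capped score} is
\begin{equation}\label{eq:cap}
\scap(x,t)=-\frac1t\sum_{n=1}^N(x-x^n)\,\omega_n,\qquad \omega_n=\min\Bigl\{\frac{\wt_n}{\max(Z(\wt),c)},\frac1k\Bigr\}.
\end{equation}
The \emph{capped sampler} is \eqref{eq:sde} with $\score=\scap$. We say that the \emph{floor is inactive} at $(x,t)$ if $Z(\wt)\ge c$.
\end{definition}

For $k=1$ we have $Z(\wt)=\sum_j\wt_j$, and \eqref{eq:cap} is the empirical Bayes score as implemented in~\cite{baptista}. For $k>1$ the weights cannot collapse onto fewer than $k$ points. Computing them requires one sort in addition to the work for $\score^N$. Where the floor is inactive, $\omega_n=v_n(L(s))$ and the drift in \eqref{eq:theta} is
\begin{equation}\label{eq:m}
m_s:=\sum_{n=1}^N v_n(L(s))\,x^n .
\end{equation}
The function $Z$ is nondecreasing in each argument and homogeneous of degree one, so $\log Z$ is Lipschitz in $\log L$. Hence $\scap$ is locally Lipschitz. It is also bounded for $t\ge t_*$ (Lemma~\ref{lem:influence}), so the capped sampler has a unique solution for each noise path.

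\section{Theory of Capped Regularization}\label{sec:theory}

Subsection~\ref{ssec:main} states the main theorem and Subsection~\ref{ssec:disc} discusses it. The bounds on memorization are proved in Subsection~\ref{ssec:info}, and those on accuracy in Subsection~\ref{ssec:acc}.

\subsection{Set-Up and Main Theorem}\label{ssec:main}

\begin{assumption}\label{asp}
We have $N>4k$ and $\lambda\ge8\log(Nd)$. With $D:=d+\lambda$, the parameters of the sampler are
\[
T=e^{\lambda},\qquad t_*=e^{-\lambda},\qquad c=e^{-64D}.
\]
\end{assumption}

No parameter depends on the values of the data. Put $\ell:=1+\log(D/\lambda)$ and $\eta:=e^{-\lambda/2}$. Let $\rho_n$ be the radius of the smallest closed ball centered at $x^n$ that contains $2k$ data points, counted with multiplicity. Let $S_{-n}$ be the data set with $x^n$ removed.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp} hold. Let $Y=Y_1,\dots,Y_M$ be the outputs of $M$ independent runs of the capped sampler on the data set $S$.
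\begin{enumerate}
\item[(i)] \emph{(Information.)} If the data are i.i.d.\ from any distribution on $\R^d$, then
\[
I(S;Y_1,\dots,Y_M)\le\sum_{n=1}^NI(x^n;Y_1,\dots,Y_M\,|\,S_{-n})\le\frac{CM\lambda D}{k}.
\]
\item[(ii)] \emph{(Privacy.)} For every $\delta\in(0,1)$, the map $S\mapsto(Y_1,\dots,Y_M)$ is $(\varepsilon,\delta)$-differentially private with $\varepsilon=\kappa^2/2+\kappa\sqrt{2\log(1/\delta)}$ and $\kappa=C\sqrt{M\lambda D}/k$.
\item[(iii)] \emph{(Accuracy.)} For every data set in the unit ball, $Y$ can be coupled with an index $\nu$, uniform on $\{1,\dots,N\}$, so that with probability at least $1-13\eta$,
\[
|Y-x^\nu|\le C(\lambda\ell\,\rho_\nu+D\eta).
\]
\item[(iv)] \emph{(Consistency.)} Let the data be i.i.d.\ from any $p_0$ supported in the unit ball. Let $q_S$ be the law, given $S$, of the projection of $Y$ onto that ball. Then
\[
\bigl(\E\,W_2^2(q_S,p_0)\bigr)^{1/2}\le C\lambda\ell\;\err\Bigl(\Bigl\lfloor\frac{N-1}{4k}\Bigr\rfloor\Bigr)+C\sqrt\eta .
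\]
\end{enumerate}
\end{theorem}

\subsection{Discussion of Main Theorem}\label{ssec:disc}

With $\lambda=8\log(Nd)$ the factors $\lambda$ and $\ell$ are logarithmic, and $\sqrt\eta=(Nd)^{-2}$. The constants are not optimized.

\begin{example}
Fix $d$ and take $k=\lceil\sqrt N\rceil$. Since $\err(n)$ decays polynomially, uniformly in $p_0$~\cite{fournier}, both $I(S;Y)$ and $\E W_2^2(q_S,p_0)$ tend to zero, for every $p_0$ on the unit ball. For the unregularized model, which returns a training point, $I(S;Y)=\infty$ whenever $p_0$ has no atoms.
\end{example}

\begin{example}
Suppose that for each $u\in(0,1]$ the support of $p_0$ is covered by $Au^{-q}$ balls of radius $u$, where $q>4$. Then $\err(n)\le C_{A,q}\,n^{-1/q}$~\cite{weed}. Given $\iota\in(0,1)$, take $k$ of order $\lambda D/\iota$. For $N>4k$ the sampler then leaks at most $\iota$ nats and has error
\[
\widetilde O\Bigl(\bigl(d/(\iota N)\bigr)^{1/q}\Bigr).
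\]
The exponent is that of the memorizing model, and the sampler does not need to know $q$.
\end{example}

\begin{remark}
The $N$ terms in the sum in (i) are equal by symmetry. So even a synthetic data set with $M=N$ points reveals only $\widetilde O(d/k)$ nats about any given training point, to an observer who knows all the others.
\end{remark}

\begin{remark}
The difficulty lies in (iii). The sampler follows the unregularized dynamics until the noise in each coordinate is comparable to $\rho_\nu$. At that stage it is still at distance about $\sqrt d\,\rho_\nu$ from the data. It must remove this factor $\sqrt d$ while the cap is active, when its drift is far from the empirical score and its law is not explicit.
\end{remark}

\subsection{Analysis: Information and Privacy}\label{ssec:info}

Write $\scap^{-n}$ for the capped score of $S_{-n}$, with the same $k$ and $c$.

\begin{lemma}\label{lem:influence}
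Let Assumption~\ref{asp} hold. For any data set of at most $N$ points in $\R^d$, and all $x$, $t$ and $n$,
\[
|\scap|\le23\sqrt{D/t},\qquad |\scap-\scap^{-n}|\le\bigl(2\omega_n+N^{-1}\bigr)\sqrt{130D/t}.
\]
In particular $\sum_n|\scap-\scap^{-n}|^2\le1170D/(kt)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}: Parts (i) and (ii)]
Let $P_S$ be the law of one trajectory of the capped sampler on $S$. The chain rule and the independence of the data give the first inequality in (i). The law $P_{S_{-n}}$ does not depend on $x^n$, so the $n$-th term of the sum is at most $M\,\E\,\KL(P_S\|P_{S_{-n}})$. By Girsanov's theorem and Lemma~\ref{lem:influence},
\[
\sum_n\KL(P_S\|P_{S_{-n}})=\frac12\,\E_{P_S}\int_{t_*}^T\sum_n|\scap-\scap^{-n}|^2\,\dd t\le\frac{1170\,\lambda D}{k}.
\]

If $S$ and $S'$ differ only in entry $n$, then $S_{-n}=S'_{-n}$, and their scores differ by at most $(6/k)\sqrt{130D/t}$. Under $P_S^{\otimes M}$, the log-likelihood ratio with respect to $P_{S'}^{\otimes M}$ is therefore $\mathcal M+\frac12\la\mathcal M\ra$, where $\mathcal M$ is a continuous martingale with $\la\mathcal M\ra\le\kappa^2:=9360M\lambda D/k^2$. By the exponential martingale inequality this ratio exceeds $\varepsilon$ with probability at most $\delta$, which proves (ii).
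\end{proof}

\subsection{Analysis: Accuracy}\label{ssec:acc}

In this subsection Assumption~\ref{asp} holds and $S$ is a fixed data set in the unit ball. We call a path $\beta$ \emph{regular} on an interval if, at all times $s$ in that interval and for all $i,j$,
\begin{equation}\label{eq:regular}
\la\beta_s,x^i-x^j\ra\le2\sqrt{\lambda s}\,|x^i-x^j|,\qquad|\beta_s|\le3\sqrt{Ds}.
\end{equation}
For each $n$, fix a set $\mathcal I_n$ of $2k$ indices, including $n$, whose data points are within $\rho_n$ of $x^n$. Define
\[
r_n=\max(\rho_n,\eta),\qquad\tau_n=\frac1{16\lambda r_n^2},\qquad E_n=\bigl\{\theta:\ s\mapsto\theta_s-sx^n\text{ is regular on }[s_-,\tau_n]\bigr\}.
\]
We have $\tau_n\in[s_-,s_+]$, because $\eta\le r_n\le2$ and $e^\lambda\ge64\lambda$. On $E_n$ the trajectory looks, up to time $\tau_n$, like a noisy observation of $x^n$.

We first deduce the theorem from the lemmas stated in the rest of this subsection. Their proofs are in Appendix~\ref{app:lemmas}.

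\begin{proof}[Proof of Theorem~\ref{thm:main}: Parts (iii) and (iv)]
Let $\mathcal B_n$ be the closed ball about $x^n$ whose radius is the bound in Lemma~\ref{lem:confine}. By that lemma, $Y\in\mathcal B_n$ whenever $\theta\in E_n$ and $B$ is regular. Lemmas~\ref{lem:regular} and~\ref{lem:hall} then give
\[
\Pp\Bigl(Y\in\bigcup_{n\in\mathcal A}\mathcal B_n\Bigr)\ge\frac{|\mathcal A|}N-13\eta\qquad\text{for every }\mathcal A\subseteq\{1,\dots,N\}.
\]
This is Hall's condition with deficiency $13\eta$. Apply the max-flow min-cut theorem to the bipartite graph between the indices and the atoms of the finite partition generated by the $\mathcal B_n$. It yields a coupling with $\Pp(Y\notin\mathcal B_\nu)\le13\eta$, which is (iii).

Projection does not increase the distance to $x^\nu$ and makes it at most $2$. Since $D^2\eta\le C$, part (iii) implies
\[
W_2^2(q_S,p_0^N)\le\frac{C\lambda^2\ell^2}N\sum_n\rho_n^2+C\eta .
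\]
Let $N'=\lfloor(N-1)/(4k)\rfloor$. Among $x^2,\dots,x^N$ form $4k$ disjoint groups of size $N'$, and let $d_i$ be the distance from $x^1$ to the $i$-th group. At least $2k$ of the $d_i^2$ are at most twice their average, so $\E\rho_1^2\le2\,\E d_1^2$. Any transport of $p_0$ to the empirical measure of a group moves each point at least its distance to that group, so $\E d_1^2\le\err(N')^2$. Finally, $p_0^N$ is the average of the empirical measures of its subsets of size $N'$, so $\err(N)\le\err(N')$ by convexity of $W_2^2$. The triangle inequality gives (iv).
\end{proof}

\paragraph{Regular Paths.} Brownian paths are regular with high probability, and a regular observation of $x^n$ does not activate the cap on $x^n$.

\begin{lemma}\label{lem:regular}
A standard Brownian motion is regular on $[s_-,s_+]$ with probability at least $1-6\eta$.
\end{lemma}

\begin{lemma}\label{lem:uncapped}
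If $\theta\in E_n$, then at every $s\in[s_-,\tau_n]$ the index $n$ is uncapped and the floor is inactive.
\end{lemma}

\paragraph{Comparison with the Unregularized Process.} Other indices may well be capped on $E_n$, so the capped and unregularized drifts need not agree there. We compare the two processes through their densities instead. Let $\Delta_k$ be the set of probability vectors on $\{1,\dots,N\}$ with all entries at most $1/k$, and define
\[
\Phi(L)=\prod_{n=1}^N\bigl(L_n/v_n(L)\bigr)^{v_n(L)}.
\]

\begin{lemma}\label{lem:phi}
For all $L,L'\in(0,\infty)^N$ and $v'\in\Delta_k$:
\begin{enumerate}
\item[(a)] $\sum_nv'_n\log(L_n/v'_n)\le\log\Phi(L)$, with equality for $v'=v(L)$;
\item[(b)] $\Phi(L')\le\Phi(L)\sum_nv_n(L)L'_n/L_n$;
\item[(c)] $\Phi(L)\ge\sum_{n\text{ uncapped}}L_n$.
\end{enumerate}
\end{lemma}

Let $\mathbb W$ be Wiener measure on paths $\theta$ over $[0,s_+]$, with its natural filtration $(\mathcal F_s)$. Let $Q$ be the law of the solution of $\dd\theta_s=m_s\dd s+\dd B_s$ with $\theta_0=0$, where $m$ is given by \eqref{eq:m}. Thus $Q$ describes the capped dynamics with no floor. The unregularized dynamics have density $N^{-1}\sum_nL_n(s)$ on $\mathcal F_s$. The next lemma says that capping removes, at worst, the terms that are currently capped.

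\begin{lemma}\label{lem:domination}
The density $H_s$ of $Q$ with respect to $\mathbb W$ on $\mathcal F_s$ satisfies, almost surely,
\[
H_s\ge\frac1N\Phi(L(s))\ge\frac1N\sum_{n\text{ uncapped at }s}L_n(s).
\]
\end{lemma}

Each data point therefore keeps its share of trajectories until its own time $\tau_n$, however much these times differ.

\begin{lemma}\label{lem:hall}
For every $\mathcal A\subseteq\{1,\dots,N\}$, the capped sampler satisfies
\[
\Pp\Bigl(\theta\in\bigcup_{n\in\mathcal A}E_n\Bigr)\ge\frac{|\mathcal A|}N-7\eta .
\]
\end{lemma}

\paragraph{Confinement of the Trajectory.} After time $\tau_n$ the weights may be capped, and may move from one group of points to another. The variance of the data under the \emph{time-averaged} weights is nonetheless almost nonincreasing. This confines the trajectory while the remaining noise is removed.

\begin{lemma}\label{lem:confine}
If the trajectory $\theta$ of the capped sampler lies in $E_n$, and $B$ is regular on $[s_-,s_+]$, then $|Y-x^n|\le C(\lambda\ell\rho_n+D\eta)$.
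\end{lemma}

\section{Optimality}\label{sec:lower}

In this section a \emph{generator} is any randomized map from $(\R^d)^N$ to $\R^d$. We test it on the mixtures
\[
p_\mu=\frac1J\sum_{j=1}^J\mathcal N(\mu_j,a^2I_d),\qquad|\mu_1|,\dots,|\mu_J|\le\tfrac12,
\]
for which there are on average $N/J$ training points per component.

\begin{theorem}\label{thm:lower}
Let $d\ge20$, $K\ge1$ and $0<Ka\le1/(64J^2d)$. Suppose that for every $\mu$, given $N$ i.i.d.\ samples from $p_\mu$, a generator satisfies
\begin{equation}\label{eq:accurate}
\Pp\Bigl(\min_j|Y-\mu_j|\le Ka\sqrt d\Bigr)\ge\frac12 .
\end{equation}
\begin{enumerate}
\item[(i)] For some $\mu$, $\ I(S;Y)\ge\dfrac{d}{128K^2\,(2N/J+\log J)}$.
\item[(ii)] If the generator is $(\varepsilon,\delta)$-differentially private with $\delta\le1/(32KN)$, then $\sinh\varepsilon\ge\dfrac{\sqrt d}{16K\,(N/J)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

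\begin{remark}\label{rem:match}
The capped sampler attains these bounds up to logarithmic factors. Let $N\ge16J$, take $k=\lfloor N/(16J)\rfloor$, and project the data onto the unit ball. A data point is within $2a\sqrt d$ of its center with probability at least $1-e^{-d/2}$. By Chebyshev's inequality, with probability at least $0.9$ there are $2k$ other such points in its component, and then $\rho_n\le4a\sqrt d$. So Theorem~\ref{thm:main}(iii) gives \eqref{eq:accurate} with $K=C\lambda\ell$, provided that $\eta\le a/\sqrt d$. This is compatible with the hypothesis on $a$ when $\lambda$ is a large multiple of $\log(Nd)$. Parts (i) and (ii) then give $I(S;Y)=\widetilde O(dJ/N)$ and $\kappa=\widetilde O(\sqrt d\,J/N)$.
\end{remark}

\begin{example}
Take a single Gaussian and $N=d^2$, with $K$, $T$ and $t_*$ as in Remark~\ref{rem:match}. For large $d$, every shrinkage sampler satisfying \eqref{eq:accurate} leaks at least $d/\mathrm{polylog}(d)$ nats, by Theorem~\ref{thm:shrink}. The capped sampler leaks at most $\mathrm{polylog}(d)/d$ nats.
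\end{example}

\section{Conditional Models}\label{sec:cond}

Let $(x^n,y^n)$ be i.i.d.\ pairs in $\R^d\times\R^{d'}$, with $x^n$ in the unit ball. The minimizer of the conditional empirical loss is undefined at observations outside the data set~\cite[Section 6]{baptista}. Given any $y^*$ and a radius $h>0$, we instead run the capped sampler on those $x^n$ for which $|y^n-y^*|\le h$. Let $N_h$ be their number, and let $p_h$ be the law of $x$ given $|y-y^*|\le h$.

\begin{corollary}
Under Assumption~\ref{asp}, parts (i) and (ii) of Theorem~\ref{thm:main} hold for this sampler, with pairs in place of data points. On the event $N_h>4k$, part (iv) holds conditionally on $N_h$, with $(p_h,N_h)$ in place of $(p_0,N)$.
\end{corollary}

\begin{proof}
Removing a pair either leaves the score unchanged or removes one selected point, so Lemma~\ref{lem:influence} applies as before. Given $N_h$, the selected points are i.i.d.\ from $p_h$, and $\lambda\ge8\log(N_hd)$.
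\end{proof}

By the Besicovitch differentiation theorem, for almost every $y^*$ the law $p_h$ converges weakly to the posterior $p_0(\cdot|y^*)$ as $h\to0$, and $\liminf_{h\to0}h^{-d'}\Pp(|y-y^*|\le h)>0$. Taking $h=N^{-1/(2d')}$, $k=\lceil N^{1/4}\rceil$ and $\lambda=8\log(Nd)$ therefore gives a consistent posterior sampler whose output is asymptotically independent of the training pairs.

\section{Discussion and Future Work}\label{sec:discussion}

The analysis in~\cite{baptista} exhibits two features of the empirical score: it is singular at small times, and its weights collapse. Our results indicate that in high dimension it is the collapse that must be regularized. Weakening the singularity leaves a trace of one training point in the sample. Preventing the collapse removes the trace of the whole training set, at the smallest possible cost in data up to logarithmic factors.

Several questions remain. All our results on samplers concern the reverse SDE in continuous time, and the bounds on memorization use its noise in an essential way. We do not know whether they hold for the reverse ODE. The lower bounds concern one sample, and we do not claim that the dependence on $M$ in Theorem~\ref{thm:main} is optimal. It would be useful to reduce the factor $\lambda\ell$, and to learn whether capping attains faster rates when $p_0$ is smooth. Finally, the proof of the information bound uses only that $\sum_n|\score-\score^{-n}|^2$ is small along the trajectory. Estimating this quantity for trained networks could show whether early stopping of training acts as an implicit cap.

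\appendix

\section{Proofs of Lemmas Underlying Main Results}\label{app:lemmas}

\subsection{Influence of One Data Point}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
Let $\omega'_j$, $j\ne n$, be the weights for $S_{-n}$. Removing a point cannot increase $Z$, so $\omega'_j\ge\omega_j$. We claim that
\begin{equation}\label{eq:shift}
\sum_{j\ne n}(\omega'_j-\omega_j)\le\omega_n .
\end{equation}
If $Z(\wt)\ge c$, this holds because $\sum_j\omega_j=1$ and $\sum_{j\ne n}\omega'_j\le1$. Otherwise both sets of weights have denominator $c$, and $\omega'_j=\omega_j$.

Put $R=\sqrt{130Dt}$. All the weights $\omega_j,\omega_j'$ are at most $\wt_j/c$, and $u\mapsto ue^{-u^2/(2t)}$ decreases for $u\ge\sqrt t$. So if $|x-x^j|>R$, then both $\omega_j|x-x^j|$ and $\omega'_j|x-x^j|$ are at most $Re^{-65D}/c\le R/N^2$. Such points contribute at most $R/N$ in total to each of the following sums. We obtain $t|\scap|\le\sum_j\omega_j|x-x^j|\le R+R/N\le23\sqrt{Dt}$ and, using \eqref{eq:shift},
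\[
t\,|\scap-\scap^{-n}|\le\omega_n|x-x^n|+\sum_{j\ne n}(\omega'_j-\omega_j)|x-x^j|\le2R\omega_n+R/N .
\]
The numbers $2\omega_n+N^{-1}$ are at most $3/k$ and sum to at most $3$, so their squares sum to at most $9/k$.
\end{proof}

\subsection{Comparison with the Unregularized Process}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Cover $[s_-,s_+]$ by at most $4\lambda$ intervals $[q,2q]$. For a unit vector $e$, we have $\Pp(\sup_{s\le2q}\la B_s,e\ra>2\sqrt{\lambda q})\le e^{-\lambda}$. Doob's inequality for the submartingale $\exp(|B_s|^2/(8q))$ gives $\Pp(\sup_{s\le2q}|B_s|^2>9Dq)\le2^{d/2}e^{-9D/8}\le e^{-\lambda}$. There are at most $N^2\le e^{\lambda/4}$ such events per interval, and $4\lambda e^{-3\lambda/4}\le6\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uncapped}]
Let $\beta_s=\theta_s-sx^n$. For $j\in\mathcal I_n$ and $s\in[s_-,\tau_n]$,
\[
\log\frac{L_j}{L_n}=\la\beta_s,x^j-x^n\ra-\frac s2|x^j-x^n|^2\ge-2\sqrt{\lambda\tau_n}\,r_n-\frac{\tau_nr_n^2}2=-\frac12-\frac1{32\lambda}\ge-\log2 .
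\]
Hence $\sum_j\min\{L_j/z,1/k\}\ge1$ at $z=kL_n$, so $Z(L)\ge kL_n$. By homogeneity, $Z(\wt)\ge k\wt_n\ge\exp(-|\beta_s|^2/(2s))\ge e^{-9D/2}>c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
Write $v=v(L)$ and $Z=Z(L)$. Then $\log(L_n/v_n)=\log Z+u_n$, where $u_n\ge0$, and $u_n=0$ unless $v_n=1/k$. For $v'\in\Delta_k$ it follows that $\sum_nv'_nu_n\le\sum_nv_nu_n$, that is,
\begin{equation}\label{eq:key}
\sum_nv'_n\log(L_n/v_n)\le\log\Phi(L).
\end{equation}
Adding the inequality $\sum_nv'_n\log(v_n/v'_n)\le0$ gives (a). For (b), take $v'=v(L')$ and write
\[
\log\Phi(L')=\sum_nv'_n\log\frac{L_n}{v_n}+\sum_nv'_n\log\frac{v_nL'_n}{v'_nL_n}.
\]
Bound the first sum by \eqref{eq:key} and the second by Jensen's inequality. For (c), note that $\Phi(L)\ge Z$ because $u_n\ge0$, and that $1\ge\sum_{n\text{ uncapped}}v_n=Z^{-1}\sum_{n\text{ uncapped}}L_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:domination}]
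We work under $\mathbb W$. Then $\dd L_n=L_n\la x^n,\dd\theta\ra$ and, since $m$ is bounded, $\dd H=H\la m,\dd\theta\ra$ with $H_0=1$. Let $G_s=\Phi(L(s))$, so that $G_0=N$. By Lemma~\ref{lem:phi}(b), for $s<s'$,
\[
G_{s'}-G_s\le\sum_n\frac{G_s\,v_n(L(s))}{L_n(s)}\bigl(L_n(s')-L_n(s)\bigr).
\]
Sum this over a partition of an interval and let the mesh tend to zero. The coefficients are continuous and adapted, so the right side converges in probability to the It\^o integral of $G\la m,\dd\theta\ra$ over the interval. Hence $\dd G=G\la m,\dd\theta\ra-\dd\Upsilon$ for a continuous nondecreasing process $\Upsilon$. It\^o's formula gives $\dd(G/H)=-\dd\Upsilon/H$, so $G_s/H_s\le N$. The second inequality is Lemma~\ref{lem:phi}(c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hall}]
Relabel so that $\mathcal A=\{1,\dots,p\}$ and $\tau_1\le\dots\le\tau_p$. The events $F_i=E_i\setminus\bigcup_{j<i}E_j$ are disjoint, and $F_i\in\mathcal F_{\tau_i}$. Let $P_n$ be the law of $s\mapsto sx^n+B_s$, whose density on $\mathcal F_s$ is $L_n(s)$. By Lemma~\ref{lem:domination},
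\[
Q(F_i)\ge\frac1N\sum_{n=i}^pP_n\bigl(F_i\cap\{n\text{ is uncapped at }\tau_i\}\bigr)\ge\frac1N\sum_{n=i}^pP_n(F_i\cap E_n).
\]
The second step uses Lemma~\ref{lem:uncapped} and $\tau_i\le\tau_n$. Now sum over $i$. Since $E_n\subseteq\bigcup_{i\le n}F_i$, Lemma~\ref{lem:regular} gives
\[
Q\Bigl(\bigcup_{n\le p}E_n\Bigr)\ge\frac1N\sum_{n\le p}P_n(E_n)\ge\frac pN-6\eta .
\]

It remains to pass from $Q$ to the sampler. Let $\tilde\theta$ be driven by the same Brownian motion as the sampler, with drift zero on $[0,s_-]$ and drift \eqref{eq:m} afterwards. As $|m|\le1$, Girsanov's theorem and Pinsker's inequality show that its law is within $\sqrt{s_-}/2=\eta/2$ of $Q$ in total variation. If $\tilde\theta\in E_n$, then the floor is inactive along $\tilde\theta$ on $[s_-,\tau_n]$, by Lemma~\ref{lem:uncapped}. So $\tilde\theta$ solves the equation of the capped sampler on that interval. By uniqueness $\theta=\tilde\theta$ there, and $\theta\in E_n$.
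\end{proof}

\subsection{Confinement of the Trajectory}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
Write $\tau=\tau_n$, $r=r_n$ and $h(s)=\sqrt{\lambda/s}$, so that $h(\tau)=4\lambda r$. Put
\[
R=46\,h(\tau),\qquad s^\circ=\min\bigl\{s_+,\ \max\{\tau,\ D/(R\ell)^2\}\bigr\}.
\]
The floor is inactive at time $\tau$, by Lemma~\ref{lem:uncapped}. Let $[\tau,s']$ be the largest interval of this form within $[\tau,s^\circ]$ on which it remains inactive. The first three steps take place on $[\tau,s']$, where the drift is $m_s$. We write $v(s)=v(L(s))$.

\emph{Step 1: averaged weights.} Let $\bar v(\tau)$ be uniform on $\mathcal I_n$, and define
\[
s\,\bar v(s)=\tau\,\bar v(\tau)+\int_\tau^sv(u)\,\dd u,\qquad y=\sum_j\bar v_jx^j,\qquad\xi_s=\theta_s-s\,y(s).
\]
Then $\bar v\in\Delta_k$ by convexity, $s\dot{\bar v}=v-\bar v$, and $s\dot y=m-y$. Moreover
\[
\xi_s=(\theta_\tau-\tau x^n)+\tau\bigl(x^n-y(\tau)\bigr)+B_s-B_\tau .
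\]
The second term has norm at most $\tau r\le\sqrt{\lambda\tau}$, and the other three are controlled by \eqref{eq:regular}. Thus, for all $i,j$,
\begin{equation}\label{eq:xi}
\la\xi_s,x^i-x^j\ra\le7\sqrt{\lambda s}\,|x^i-x^j|,\qquad|\xi_s|\le10\sqrt{Ds}.
\end{equation}

\emph{Step 2: a Lyapunov function.} Let $V=\sum_j\bar v_j|x^j-y|^2$ and $U=\sum_jv_j|x^j-y|^2$. Differentiation gives $s\dot V=U-V$, and $V(\tau)\le r^2$. We have
\[
\log L_j=\la\xi,x^j\ra-\tfrac s2|x^j-y|^2+\tfrac s2|y|^2 .
\]
Apply Lemma~\ref{lem:phi}(a) with $v'=\bar v$. Since the entropy of a probability vector lies in $[0,\log N]$, we find
\[
\frac s2(U-V)\le\sum_{i,j}v_i\bar v_j\la\xi,x^i-x^j\ra+\log N\le7\sqrt{\lambda s}\,\bigl(\sqrt U+\sqrt V\bigr)+\frac\lambda2 .
\]
That is, $U-V\le14h(\sqrt U+\sqrt V)+h^2$, which forces $\sqrt U\le\sqrt V+15h$.

Put $f=(V+225h^2)^{1/2}$. As $s\dot h=-h/2$, we obtain $2sf\dot f=U-V-225h^2\le30h\sqrt V\le30hf$. So $f+30h$ is nonincreasing, and
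\[
\sqrt U\le f+15h\le f(\tau)+30h(\tau)\le r+45h(\tau)\le R .
\]

\emph{Step 3: the floor stays inactive.} We have $s|\dot y|=|m-y|\le\sqrt U\le R$. Also $s^\circ/\tau\le D/\lambda$, because $R^2\tau\ge\lambda$. Hence $|y(s)-x^n|\le r+R(\ell-1)$. Since $x_s=y+\xi_s/s$ and $2r\le R$, the bound \eqref{eq:xi} gives
\begin{equation}\label{eq:near}
|x_s-x^j|\le R\ell+10\sqrt{D/s}\qquad\text{for all }j\in\mathcal I_n .
\end{equation}
If $s^\circ>\tau$, then $R\ell\le\sqrt{D/s}$ for $s\le s^\circ$. In that case $\wt_j\ge e^{-61D}$ for all $2k$ indices $j\in\mathcal I_n$, and so $Z(\wt)\ge e^{-61D}>c$. By continuity $s'=s^\circ$. This is trivially true as well if $s^\circ=\tau$. Thus \eqref{eq:near} holds at $s=s^\circ$.

\emph{Step 4: the remaining time.} Let $z_s=(\theta_s-B_s)/s=x_s-B_s/s$. By \eqref{eq:theta}, Lemma~\ref{lem:influence} and \eqref{eq:regular},
\[
|\dot z_s|=s^{-2}\,\bigl|\scap(x_s,1/s)+B_s\bigr|\le26\sqrt D\,s^{-3/2}.
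\]
Integrating, and adding the two terms $B_s/s$ at the endpoints, gives $|Y-x_{s^\circ}|\le58\sqrt{D/s^\circ}$. By the definition of $s^\circ$ we have $\sqrt{D/s^\circ}\le\max\{R\ell,\eta\sqrt D\}$. Together with \eqref{eq:near} for $j=n$, this yields
\[
|Y-x^n|\le69R\ell+68\eta\sqrt D .
\]
The result follows because $R\le184\lambda(\rho_n+\eta)$ and $\lambda\ell\le D$.
\end{proof}

\section{Proofs of Additional Results}

\subsection{Shrinkage Samplers}\label{app:shrink}

\begin{proof}[Proof of Theorem~\ref{thm:shrink}]
In this proof $m=\sum_nw_nx^n$ and $V=\sum_nw_n|x^n-m|^2$ are formed with the unregularized weights \eqref{eq:empirical}. Equation \eqref{eq:theta} reads
\[
\dd x_s=\alpha(m-x_s)\frac{\dd s}s+\frac{\dd B_s}s .
\]
Define an integrating factor and a clock by
\[
A_s=\exp\int_{s_-}^s\alpha\,\frac{\dd u}u,\qquad\Theta_s=T+\int_{s_-}^s\frac{A_u^2}{u^2}\,\dd u .
\]
Since $1\le A_s\le s/s_-$, we have $\Theta_s\in[T,T^2/t_*]$. Write $A$ and $\Theta$ for the values at $s_+$.

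\emph{Step 1: a submartingale.} Let
\[
g(x,s)=\frac1s\log\Bigl(\frac1N\sum_ne^{s(\la x,x^n\ra-|x^n|^2/2)}\Bigr),\qquad\mathcal H=\sum_nw_n\log(Nw_n)\ge0 .
\]
Direct computation gives
\[
\nabla g=m,\qquad\Delta g=sV,\qquad\partial_sg=\mathcal H/s^2,\qquad\la m,x\ra=g+\mathcal H/s+(V+|m|^2)/2 .
\]
By It\^o's formula,
\[
\dd g=\Bigl[-\alpha g+\frac\alpha2|m|^2+(1-\alpha)\Bigl(\frac{\mathcal H}s+\frac V2\Bigr)\Bigr]\frac{\dd s}s+\frac{\la m,\dd B_s\ra}s .
\]
All terms in the bracket after the first are nonnegative, so $\dd(A_sg)\ge A_s\la m,\dd B_s\ra/s$. Let $\bar x$ be the mean of the data and $R=\max_n|x^n|$. Jensen's inequality gives $g(x,s_-)\ge\la x,\bar x\ra-R^2/2$. Therefore
\begin{equation}\label{eq:sub}
\max_n\Bigl(\la Y,x^n\ra-\frac{|x^n|^2}2\Bigr)\ge g(Y,s_+)\ge\frac{\mathcal M-R^2/2}A,\qquad\mathcal M:=\la x_{s_-},\bar x\ra+\int_{s_-}^{s_+}\frac{A_s}s\la m,\dd B_s\ra .
\end{equation}

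\emph{Step 2: the residual noise.} Solving the linear equation for $x_s$ gives
\[
AY=\Xi+\int_{s_-}^{s_+}m\,\dd A_s,\qquad\Xi:=x_{s_-}+\int_{s_-}^{s_+}\frac{A_s}s\,\dd B_s ,
\]
so that $|\Xi|\le A(|Y|+R)$. Recall that $x_{s_-}=B_{s_-}/s_-$. Thus $\Xi$ is the final value of a continuous martingale started from zero at $s=0$, whose coordinates are orthogonal and share one bracket, with final value $\Theta$. Similarly $\mathcal M$ is the final value of a continuous martingale with $\la\mathcal M\ra\le R^2\Theta$. By the Dambis--Dubins--Schwarz and Knight theorems~\cite[Chapter V]{revuz}, $\Xi=\beta_\Theta$ and $\mathcal M=b_{\la\mathcal M\ra}$, for standard Brownian motions $\beta$ in $\R^d$ and $b$ in $\R$.

Consider the event that $r^2/2\le|x^n|^2\le4r^2$ for all $n$ and that, for all $q\in[T,T^2/t_*]$,
\begin{equation}\label{eq:good}
|\beta_q|\ge\frac{\sqrt{dq}}4,\qquad\inf_{u\le4r^2q}b_u\ge-\frac{r\sqrt{dq}}{192K}.
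\end{equation}
The condition on the data fails with probability at most $2Ne^{-d/C}$. Cover the range of $q$ by $\lceil\log_2(T/t_*)\rceil$ intervals $[q_0,2q_0]$. On one such interval, the first bound in \eqref{eq:good} holds unless $|\beta_{q_0}|\le\frac34\sqrt{dq_0}$, or the subsequent increment in the direction of $\beta_{q_0}$ falls below $-\frac14\sqrt{dq_0}$. Each of these has probability at most $e^{-d/C}$. The second bound fails on the interval with probability at most $e^{-d/(CK^2)}$. By \eqref{eq:highdim}, with a large enough constant, the whole event has probability at least $3/4$.

\emph{Step 3: conclusion.} Suppose that this event occurs and that $|Y|\le Kr$; together these have probability at least $1/4$. Then
\[
\frac{\sqrt\Theta}A\le\frac{4(K+2)r}{\sqrt d}\le\frac{12Kr}{\sqrt d}.
\]
By \eqref{eq:good}, $\mathcal M/A\ge-r^2/16$. Since $\Theta\ge T\ge r^2$, we also have $R^2/(2A)\le24Kr^2/\sqrt d\le r^2/16$, using \eqref{eq:highdim} again. Now \eqref{eq:sub} gives an index $n$ with $\la Y,x^n\ra\ge r^2/4-r^2/8$. This is the first assertion.

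If $S$ is replaced by an independent copy, the event in the theorem has probability at most $Ne^{-d/(128K^2)}$, by the Gaussian tail bound. Applying the data processing inequality to the indicator of this event gives
\[
I(S;Y)\ge\frac14\Bigl(\frac d{128K^2}-\log N\Bigr)-\log2 .
\]
The second assertion follows from \eqref{eq:highdim}.
\end{proof}

\subsection{Lower Bounds for All Generators}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $R=Ka\sqrt d$ and $h=1/(8J\sqrt d)$. Let $c_1,\dots,c_J$ be the midpoints of the $J$ equal parts of the segment $[-\frac12,\frac12]$ on the first coordinate axis. Draw the coordinates of the vectors $\mu_j-c_j$ independently from the density $h^{-1}\cos^2(\pi u/(2h))$ on $[-h,h]$, whose Fisher information is $\pi^2/h^2$. Then $|\mu_j|\le\frac12$, and the balls of radius $R\sqrt d$ about the $\mu_j$ are disjoint. Write $x^n=\mu_{j_n}+ag_n$, with uniform labels $j_n$ and standard Gaussian vectors $g_n$.

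\emph{Step 1: the output correlates with the data.} Define $\psi(z)=z(1-u)_+^d$, where $u=|z|^2/(dR^2)$. Then $|\psi|\le R/2$, and at most one of the vectors $\psi(Y-\mu_j)$ is nonzero. Moreover $\operatorname{div}\psi=d(1-u)_+^{d-1}(1-3u)$. This is at least $(d-3)/e$ when $|z|\le R$, and at least $-2d(2/3)^{d-1}$ everywhere. By \eqref{eq:accurate} and $d\ge20$,
\[
\E_\mu\sum_j\operatorname{div}\psi(Y-\mu_j)\ge d/8 .
\]
Let $F_j(\mu)=\E_\mu\psi(Y-\mu_j)$ and $\mathcal T=a^{-1}\sum_n\la\psi(Y-\mu_{j_n}),g_n\ra$. Differentiating the Gaussian densities, with the labels held fixed, gives
\[
\sum_j\operatorname{div}_{\mu_j}F_j=\E_\mu\mathcal T-\E_\mu\sum_j\operatorname{div}\psi(Y-\mu_j).
\]
Average over $\mu$ and integrate by parts. Since $\sum_j|F_j|^2\le R^2/4$, the Cauchy--Schwarz inequality bounds the average of the left side, in absolute value, by $(R/2)\pi\sqrt{dJ}/h\le d/16$. So there is a $\mu$, which we now fix, with
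\begin{equation}\label{eq:corr}
\E_\mu\mathcal T\ge d/16 .
\end{equation}
Put $\sigma^2=K^2d/4$, so that $|\psi|/a\le\sigma$.

\emph{Step 2: information.} Condition on the labels, and let $N_j$ be the number equal to $j$. Suppose that $Y$ is replaced by a copy that is conditionally independent of $g=(g_n)$. Then, given that copy, $\mathcal T$ is a centered Gaussian with variance at most $\sigma^2\max_jN_j$. Apply the Donsker--Varadhan inequality and average over the labels. For every $\gamma>0$,
\[
\gamma\,\E_\mu\mathcal T\le I(g;Y\,|\,\text{labels})+\tfrac12\gamma^2\sigma^2\,\E\max_jN_j .
\]
The output depends on the labels and on $g$ only through $S$, so $I(g;Y|\text{labels})\le I(S;Y)$. Also $\E\max_jN_j\le\log(J\,\E e^{N_1})\le\log J+2N/J$. Using \eqref{eq:corr} and optimizing over $\gamma$ gives (i).

\emph{Step 3: privacy.} Fix $n$. Let $Y'$ be the output when $x^n$ is replaced by an independent copy, and let $\varphi(y)=a^{-1}\la\psi(y-\mu_{j_n}),g_n\ra$, so that $|\varphi|\le\sigma|g_n|$. Condition on both data sets and on $(j_n,g_n)$, and apply privacy to the level sets of $\varphi_+$ and $\varphi_-$. Averaging gives
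\[
\E\varphi(Y)\le e^\varepsilon\,\E\varphi_+(Y')-e^{-\varepsilon}\,\E\varphi_-(Y')+2\delta\sigma\sqrt d .
\]
As $Y'$ is independent of $(j_n,g_n)$, we have $\E\varphi_+(Y')=\E\varphi_-(Y')\le\sigma/(2J)$. Summing over $n$ and using \eqref{eq:corr},
\[
\frac d{16}\le\frac{K\sqrt d}2\Bigl(\frac NJ\sinh\varepsilon+2N\delta\sqrt d\Bigr).
\]
For $\delta\le1/(32KN)$ this gives (ii).
\end{proof}

\end{document}
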